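\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,times}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{question}{Question}
\newtheorem*{metaq}{Meta Question}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\avg}{avg}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Maximizing utility against multiplicative weights:\\ an approximation scheme and matching lower bounds under Gap-ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optimizer with $n$ actions plays a game with utilities in $[-1,1]$ for $T$ rounds. Its opponent runs Multiplicative Weights Update (MWU) or the Replicator Dynamics, with step size $\eta\ge 1/T$. Assos, Dagan and Daskalakis gave an efficient optimizer for zero-sum games, and later work showed that general-sum games are NP-hard. We ask how much time they actually require.

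Let $K=\lceil(\eta T)^2/\epsilon\rceil$, capped at $T$ if the optimizer must play pure actions against MWU. We find a strategy within $\epsilon T$ of the optimum in time $\binom{n+K}{n}^{O(1)}$, times a polynomial in the input length. Under the Gap Exponential Time Hypothesis (Gap-ETH), and once $n,K,T$ exceed a constant, this is optimal up to the constant in the exponent in two cases: for all sufficiently small $\epsilon$ when $K\le n$, and for every fixed $\epsilon<1$ whatever the relation between $n$ and $K$. The second lower bound holds in rank-one games that are arbitrarily close to zero-sum. In particular, for pure play and fixed $\epsilon$, exhaustive search over action counts has the optimal exponent whenever $\eta\ge1/\sqrt T$. For smaller step sizes, $(\eta T)^2$ takes the place of $T$.
\end{abstract}

\section{Introduction}

A player who knows its opponent's learning rule can choose its actions for their effect on the opponent's future play. Against standard no-regret algorithms, doing so can be worth a constant amount per round more than the best fixed commitment \cite{BMSW18,DSS19}. To collect this amount, the player has to compute a plan.

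Assos, Dagan and Daskalakis \cite{ADD24} studied the complexity of that computation. They gave an algorithm for zero-sum games and a hardness result for general-sum games, and the latter has since been strengthened in several ways \cite{ADR25,ABCD26,Ove26,SV26}. These results exclude polynomial time. They do not say whether the true cost is slightly superpolynomial or as large as that of trying every plan, nor how it changes when the learner slows down.

\begin{metaq}
How much time does it take to plan against a learner, as a function of the learner's speed, the horizon and the desired accuracy?
\end{metaq}

\paragraph{Setting.}
An \emph{optimizer} with $n\ge2$ actions and a \emph{learner} with $m$ actions have utility matrices $A,B\in[-1,1]^{n\times m}$. At time $t$ they play distributions $x(t)$ and $y(t)$, and they receive $x(t)^\top Ay(t)$ and $x(t)^\top By(t)$, respectively. The learner uses MWU or its continuous-time version, the Replicator Dynamics, with step size $\eta$. The optimizer knows this, and maximizes its total utility up to time $T$.

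\paragraph{General-sum games.}
An optimizer restricted to pure actions can try all $n^T$ sequences. More economically, it can run a dynamic program over the $\binom{n+T}{n}$ vectors of action counts. Far below this cost, \cite{ADD24} ruled out an FPTAS against a best-responding learner unless $\mathrm P=\mathrm{NP}$, and asked for lower bounds against MWU and for gaps of order $T$. Such gaps are NP-hard when $\eta T$ is a positive power of $T$ \cite{ADR25}.

\begin{question}\label{q:one}
What is the running time of the best approximation scheme against MWU? When can exhaustive search be avoided?
\end{question}

\paragraph{Nearly zero-sum games.}
If $A+B=0$, then a constant strategy is optimal against the Replicator Dynamics, and convex minimization finds it \cite{ADD24}. The same paper proposes games with $\mathrm{rank}(A+B)=1$ as the next case to study. Its algorithm already says something about games near zero-sum. If all entries of $A+B$ lie in $[0,\rho]$, then the optimal strategy for the zero-sum game $(-B,B)$ loses at most $\rho T$ in the game $(A,B)$.

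\begin{question}\label{q:two}
How much time is needed to lose less than the zero-sum algorithm does?
\end{question}

\subsection{Preliminaries}

We write $\sigma(z)_j=e^{z_j}/\sum_{i}e^{z_i}$ for the softmax map, $\one$ for the all-ones vector, and $|B|_{\max}$ for the largest absolute value of an entry of $B$. Norms without a subscript are Euclidean. The horizon $T$ is a positive integer.

\begin{definition}[The learners]
Let $X(t)$ be the optimizer's cumulative play. The learner plays $y(t)=\sigma(\eta B^\top X(t))$. For the \emph{Replicator Dynamics}, $X(t)=\int_0^t x(t')\,dt'$, and the optimizer's reward is $R(x)=\int_0^T x(t)^\top Ay(t)\,dt$. For \emph{MWU}, $X(t)=\sum_{t'=0}^{t-1}x(t')$ and $R(x)=\sum_{t=0}^{T-1}x(t)^\top Ay(t)$.
\end{definition}

We consider three models. In the \emph{continuous} model the learner uses the Replicator Dynamics. In the \emph{mixed} model it uses MWU. In the \emph{pure} model it uses MWU and every $x(t)$ must be a pure action. We denote by $R^*$ the supremum of $R$ in the model under discussion.

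\begin{problem}[Planning]
Given rational $A,B,\eta$, a horizon $T$ with $\eta T\ge1$, and a rational $\epsilon\in(0,1)$, output a strategy $x$ with $R(x)\ge R^*-\epsilon T$. The strategy is piecewise constant, and is given as a list of rational durations and distributions.
\end{problem}

\begin{definition}[Effective horizon]
Let
\[
K=\begin{cases}\lceil(\eta T)^2/\epsilon\rceil&\text{in the continuous and mixed models,}\\
\min\{T,\lceil(\eta T)^2/\epsilon\rceil\}&\text{in the pure model,}\end{cases}
\qquad\qquad N=\binom{n+K}{n}.
\]
Thus $N$ is the number of vectors of action counts with sum at most $K$.
\end{definition}

Our lower bounds use the following standard assumption. All algorithms and reductions in this paper are deterministic.

\begin{assumption}[Gap-ETH \cite{Din16,MR17}]
There are constants $c_0,\gamma,\Delta>0$ with the following property. Given a 3-CNF formula with $V$ variables and at most $\Delta V$ clauses, no algorithm running in time $O(2^{c_0V})$ distinguishes the case that it is satisfiable from the case that every assignment violates at least a $\gamma$ fraction of its clauses.
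\end{assumption}

\subsection{Our results}

\subsubsection{An approximation scheme}

\begin{theorem}\label{thm:alg}
In each of the three models, Planning can be solved in time $N^{O(1)}$ times a polynomial in the input length.
\end{theorem}

The proof is in Section~\ref{sec:alg}. The exponent does not depend on the learner's number of actions, even logarithmically. When $\eta T$ is bounded, the theorem gives a polynomial-time additive approximation scheme for all general-sum games.

\subsubsection{Matching lower bounds}

Our main results show that this running time cannot be improved, apart from the constant in the exponent. The first concerns the joint dependence on $\eta$, $T$ and $\epsilon$.

\begin{theorem}[informal]\label{thm:small-informal}
Assume Gap-ETH. If $\epsilon$ is below an absolute constant, $T$ is above an absolute constant and $K\le n$, then Planning requires time $N^{\Omega(1)}$ in each model.
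\end{theorem}

The second fixes the accuracy, which may be very coarse, and drops the condition $K\le n$.

\begin{theorem}[informal]\label{thm:large-informal}
Assume Gap-ETH and fix $0<\epsilon<\rho<1$. If $n$, $K$ and $T$ are above a constant, then Planning requires time $N^{\Omega(1)}$ in each model, even if $A+B=\rho\one\chi^\top$ for some $\chi\in\{0,1\}^m$. The constants depend on $\epsilon$ and $\rho$.
\end{theorem}

These are restated as Theorems~\ref{thm:small} and~\ref{thm:large} in Section~\ref{sec:lb}. The formal versions apply separately to each efficiently computable, sufficiently dense sequence of parameters. So the step size and the horizon can be prescribed in advance, and are not chosen by the reduction. Under the hypotheses of these theorems, we obtain the following answers to Questions~\ref{q:one} and~\ref{q:two}.

\begin{itemize}
\item \textbf{The best approximation scheme.} For $n\ge K^2$, the optimal running time in the continuous and mixed models is $n^{\Theta((\eta T)^2/\epsilon)}$, up to a polynomial in the input length. Even when $\eta T=1$, the factor $1/\epsilon$ cannot be removed from the exponent.

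\item \textbf{Exhaustive search.} Fix $\epsilon$ and consider pure play with $\eta\ge1/\sqrt T$, so that $K=T$. Enumerating action counts then has the optimal exponent. Its cost is $n^{\Theta(T)}$ for $n\ge T^2$, $2^{\Theta(T)}$ for $n=T$, and $T^{\Theta(n)}$ for $n\le\sqrt T$. For $\eta=o(1/\sqrt T)$ and $n\ge T^2$, time $n^{o(T)}$ suffices. The threshold is therefore the usual no-regret scale for the step size.

\item \textbf{The cost of mixing.} For fixed $\eta,\epsilon$ and $n\ge T^4$, pure planning takes time $n^{\Theta(T)}$, while mixed planning takes time $n^{\Theta(T^2)}$.

\item \textbf{The reach of the zero-sum algorithm.} Suppose that the entries of $A+B$ lie in $[0,\rho]$. In the continuous model, the algorithm of \cite{ADD24} attains every fixed accuracy $\epsilon>\rho$ in time polynomial in $\eta T$ and the input length. Every fixed accuracy $\epsilon<\rho$ requires time $N^{\Omega(1)}$, as it does in unrestricted games.
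\end{itemize}

There are two limitations. We do not have matching bounds when $K>n$ and $\epsilon\to0$ simultaneously. Also, both the algorithm and the lower bounds use the exponential form of the learner's weights.

\subsection{Related Work}

\paragraph{Hardness of optimizing against learners.}
For best-responding learners, Ahmadi et al.~\cite{ABCD26} extended the constant additive gap of \cite{ADD24} to $T^\alpha$ for every $\alpha<1$, even in zero-sum games. Assos, Dagan and Rajaraman \cite{ADR25} proved that a loss of $cT$ is NP-hard to achieve by pure play against MWU, for a small constant $c$. Su and Vlatakis-Gkaragkounis \cite{SV26} extended this to mixed play and to a wide class of mean-based learners, which we do not treat. With the parameters stated in these two papers, the reductions encode graphs on at most $(\eta T)^{1/3}$ and $O((\eta T)^{1/2})$ vertices, respectively. Ours encodes formulas with $\Omega(\log N)$ variables. In the mixed model with $n\ge K^2$, this is $\Omega((\eta T)^2\log n/\epsilon)$, and the accuracy $\epsilon$ can be any constant below $1$.

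\paragraph{Rank-one games.}
The closest construction is that of Overman \cite{Ove26}, who proved NP-hardness of a constant additive error against the Replicator Dynamics in rank-one games. His reduction uses games of the form $A=\one v^\top-B$, and represents the Motzkin--Straus quadratic program \cite{MS65} by hyperbolic cosines of the learner's scores. Our first gadget also represents a quadratic program by hyperbolic cosines, and we use the same form for $A$. In his analysis all scores are inverse-polynomially small. A tight bound needs scores of constant size, together with soundness for arbitrarily large scores. Our results also address two questions in \cite{Ove26}, about discrete time and about approximation for small $\eta T$.

\paragraph{Techniques.}
Guo and Mu \cite{GM23} formulate pure play against MWU in $2\times2$ zero-sum games as a longest-path problem. Sparsifying a strategy by sampling is classical \cite{LMM03}, and an error of order $1/k$ from $k$-uniform points is familiar from polynomial optimization over the simplex \cite{dKLP06}. Theorem~\ref{thm:alg} combines these ideas with Lindeberg's replacement argument. Splitting a formula into blocks and listing their assignments is the usual starting point for Gap-ETH lower bounds \cite{CCK17}. Our second gadget uses the standard lifting of points to a parabola. A nearly quadratic exponent of a similar kind is known for properly learning halfspaces with a margin \cite{DKM19}.

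\section{Optimizing utility in general-sum games}\label{sec:alg}

The algorithm replaces an optimal strategy by $O(K)$ sampled actions. Sampling perturbs the learner's scores without bias, so it affects the expected reward only at second order.

\begin{lemma}\label{lem:smooth}
Let $a\in[-1,1]^m$ and $f(z)=a^\top\sigma(z)$.
\begin{enumerate}
\item[(i)] $|f(z+u)-f(z)|\le\|u\|_\infty$ for all $z,u$.
\item[(ii)] If $\xi_1,\dots,\xi_J$ are independent random vectors with $\|\xi_j\|_\infty\le s_j$, then
$\big|\E f(\sum_j\xi_j)-f(\sum_j\E\xi_j)\big|\le2\sum_js_j^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\phi(r)=f(z+ru)$, and regard $a$ and $u$ as random variables under the distribution $\sigma(z+ru)$. Differentiating gives $\phi'=\mathrm{Cov}(a,u)$ and $\phi''=\E[(a-\E a)(u-\E u)^2]$. Hence $|\phi'|\le\|u\|_\infty$, which proves (i), and $|\phi''|\le2\|u\|_\infty^2$. The second bound gives
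\[
|f(z+u)-f(z)-\nabla f(z)^\top u|\le\|u\|_\infty^2 .
\]
Apply this with $u=\xi_j$ and with $u=\E\xi_j$. The linear terms have equal expectations, so $|\E f(z+\xi_j)-f(z+\E\xi_j)|\le2s_j^2$ for every fixed $z$. Now replace the $\xi_j$ by their means one at a time, conditioning on the others.
\end{proof}

The following consequence will transfer the lower bounds to the pure model.

\begin{lemma}\label{lem:pure}
The optimal rewards in the mixed and pure models differ by at most $2(\eta T|B|_{\max})^2$.
\end{lemma}

\begin{proof}
Given a mixed strategy $x$, draw the action of each round $t$ independently from $x(t)$. This action is independent of the learner's play in round $t$. By Lemma~\ref{lem:smooth}(ii) with $a=A^\top x(t)$, the expected reward of the round changes by at most $2T(\eta|B|_{\max})^2$. Sum over the rounds and take the best outcome.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
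Let $\lambda=\eta T\ge1$ and $k=\lceil5\lambda^2/\epsilon\rceil$. We split the horizon into phases and allow $q$ draws per phase, as follows.
\begin{enumerate}
\item[(a)] In the continuous model, use $k$ equal phases and $q=1$.
\item[(b)] In the mixed or pure model with $T\ge k$, use phases of $\lfloor T/k\rfloor$ rounds, the last possibly shorter, and $q=1$.
\item[(c)] In the mixed model with $T<k$, use phases of one round and $q=\lceil k/T\rceil$.
\item[(d)] In the pure model with $T<k$, use phases of one round and $q=1$.
\end{enumerate}
There are at most $2k$ draws in cases (a)--(c) and $T$ draws in case (d). In every case their number is at most $10K$. Call a strategy \emph{simple} if, in each phase, it is constant and equal to an average of $q$ pure actions. Simple strategies are legal in the model at hand.

Let phase $j$ start at time $t_j$ and have length $\tau_j$. For a strategy $x$, let $\bar x_j$ be its average over phase $j$, and put
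\[
S(x)=\sum_j\tau_j\,\bar x_j^\top Ay(t_j).
\]
In cases (c) and (d) we have $S=R$. In cases (a) and (b), the vector $\eta B^\top X(t)$ moves by at most $\lambda/k$ in $\ell_\infty$ during a phase. By Lemma~\ref{lem:smooth}(i), in all cases
\begin{equation}\label{eq:frozen}
|R(x)-S(x)|\le T\lambda/k\le\epsilon T/5 .
\end{equation}

In case (d) every strategy is simple. In the other cases, take any strategy $x$, and form a simple strategy $\hat x$ by making $q$ independent draws from each $\bar x_j$. A draw in phase $j$ contributes to $\eta B^\top X$ a vector of $\ell_\infty$ norm at most $\eta\tau_j/q\le\lambda/k$. These bounds sum to $\lambda$ over all draws, so their squares sum to at most $\lambda^2/k$. At each time $t_j$, the expected cumulative play of $\hat x$ equals that of $x$, and the draws of phase $j$ are independent of the earlier ones. Lemma~\ref{lem:smooth}(ii), with $a=A^\top\bar x_j$, therefore gives
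\[
\E S(\hat x)\ge S(x)-2T\lambda^2/k .
\]
Using \eqref{eq:frozen} twice, we see that a maximizer of $S$ among simple strategies has reward at least $R^*-(2\lambda+2\lambda^2)T/k\ge R^*-4\epsilon T/5$.

Maximizing $S$ over simple strategies is a longest-path problem in an acyclic graph. A node records how often each action has been drawn in the completed phases, and an edge represents one phase. All phases but the last have the same length, so the endpoints of an edge determine its term in $S$. There are at most $\binom{n+10K}{n}\le N^{10}$ nodes, since a count vector with sum at most $10K$ is a sum of ten count vectors with sum at most $K$. Each $\bar x_j^\top Ay(t_j)$ can be evaluated to within $\epsilon/10$ in polynomial time. This rounding loses at most a further $\epsilon T/5$.
\end{proof}

\section{Computational lower bounds for optimization in general-sum games}\label{sec:lb}

We reduce from the following problem, where $d\in\mathbb N$ and the rational $\gamma\in(0,1]$ are constants.

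\begin{problem}[Regular Gap-SAT]
The input is a formula with $V$ variables, where $V$ is a power of four, and $dV$ clauses. Each clause has three \emph{slots}, each holding a literal. Every variable occupies exactly $3d$ slots, and may repeat within a clause. Decide whether the formula is satisfiable or \emph{far}, meaning that every assignment violates at least $\gamma V$ clauses.
\end{problem}

\begin{lemma}\label{lem:sat}
Under Gap-ETH, there are $d,\gamma,c_0>0$ such that Regular Gap-SAT has no $O(2^{c_0V})$-time algorithm. Under the Exponential Time Hypothesis (ETH), there are $d,\gamma,C_0>0$ such that it has no $O(2^{V/(\log V)^{C_0}})$-time algorithm.
\end{lemma}

\begin{proof}
The expander reduction of \cite{PY91} bounds the number of occurrences of each variable by a constant. It has linear size, and it preserves satisfiability and a constant gap. Fill short clauses by repeating a literal, and let $d$ bound the number of slots of a variable. Take three copies of every clause, and add new variables until their number is a power of four. Then add clauses $v\vee v\vee\neg v$ until each variable $v$ occupies $3d$ slots. For the second statement, first apply the sparsification lemma \cite{IPZ01} and Dinur's PCP theorem \cite{Din07}, which turns a formula of size $M$ into a constant-gap instance of size $M(\log M)^{O(1)}$.
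\end{proof}

In the rest of this section, constants may depend on $d$ and $\gamma$. Fix one of the three models.

\begin{definition}[Parameter family]
A \emph{parameter family} assigns to each sufficiently large integer $s$ a tuple $(n,\eta,T,\epsilon)$, computable in time $\poly(s)$, such that $\eta T\ge1$ and $2^s\le N\le4^s$. Planning \emph{on the family} is the restriction of Planning to inputs with these parameters.
\end{definition}

For example, one may fix $\eta,T,\epsilon$ and let $n$ grow, or fix $n,\eta,\epsilon$ and let $T$ grow, or fix $\epsilon$ and take $n=T^2$ and $\eta=1/\lfloor\sqrt T\rfloor$. In each case the $s$th tuple is the first one with $N\ge2^s$.

\begin{theorem}\label{thm:small}
Assume Gap-ETH. There are constants $c,\epsilon_0,T_0>0$ such that Planning has no $O(N^c)$-time algorithm on any parameter family with $\epsilon\le\epsilon_0$, $T\ge T_0$ and $K\le n$. This holds even for games with $m=O(\log N)$ and $A=\one\chi^\top$, where $\chi\in\{0,1\}^m$.
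\end{theorem}

\begin{theorem}\label{thm:large}
Assume Gap-ETH and fix rationals $0<\epsilon<\rho<1$. There are constants $c,T_0>0$ such that Planning has no $O(N^c)$-time algorithm on any parameter family with this $\epsilon$ and with $n,K,T\ge T_0$. This holds even for games with $m\le(n+K)^{O(1)}$ and $A+B=\rho\one\chi^\top$, where $\chi\in\{0,1\}^m$.
\end{theorem}

\begin{proof}[Proof sketch]
The learner's actions are divided into good and bad ones, and the optimizer is paid for the probability of the good ones. If the formula is satisfiable, the optimizer quickly moves the learner to a state that encodes a satisfying assignment, and leaves it there. If the formula is far, no state at all is as profitable.

The difficulty is to encode enough information in the available time. Setting $k$ scores to constant size one after another takes $\eta T\approx k$. If the optimizer's actions are rows of a Hadamard matrix, all $k$ scores move together, and $\eta T\approx\sqrt k$ is enough. To gain only $\epsilon$ per round, scores of size $\sqrt\epsilon$ suffice. This gives $k\approx(\eta T)^2/\epsilon$.

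We split the formula into $k$ blocks. When $n\ge K$, an action names a block together with an assignment to it. The learner's weights then evaluate a quadratic function that measures the consistency of the chosen assignments. Additional bad actions, whose scores move twice as fast, prevent any gain from higher-order terms. When $n<K$, there are too few actions to list the assignments. We then take $k\approx n$, and encode the assignment to a block in the magnitudes of the scores.
\end{proof}

The full proofs occupy the rest of the section.

\subsection{From sums of exponentials to games}

\begin{definition}[Gadget]
A \emph{gadget} of dimension $n'$ is a pair of functions $G,D$ of $p\in\R_{\ge0}^{n'}$. Each is a nonempty sum of terms $\exp(\langle c,p\rangle)$ with $c\in\mathbb Q^{n'}$, and terms may repeat. The \emph{size} is the total number of terms, and the \emph{width} is the largest $\|c\|_\infty$. We write $r(p)=G(p)/(G(p)+D(p))$.
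\end{definition}

\begin{lemma}\label{lem:game}
Consider a gadget of dimension $n'<n$, size $m$ and width at most $W$. Let $P>0$ and $\delta\in(0,1)$ be rational, let $T\ge1/\delta$, and put $\tau=\lfloor\delta T\rfloor$. In time polynomial in $n$ and the length of these data, one can construct $B\in\mathbb Q^{n\times m}$ and $\chi\in\{0,1\}^m$ such that:
\begin{enumerate}
\item[(i)] $\eta T|B|_{\max}\le2WP/\delta$.
\item[(ii)] For every strategy and every time $t$, we have $\chi^\top y(t)=r(p)$ for some $p\ge0$.
\item[(iii)] In the continuous and mixed models, for each $p^*\ge0$ with $\|p^*\|_1\le P$, some strategy has $\chi^\top y(t)=r(\min\{t/\tau,1\}\,p^*)$ for all $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\beta=P/(\eta\tau)$. For each term $\exp(\langle c,p\rangle)$, give $B$ the column $\beta c$, padded with zeros to length $n$. Let $\chi$ indicate the terms of $G$. Part (i) follows from $\tau\ge\delta T/2$. Part (ii) holds with $p$ equal to the first $n'$ coordinates of $\eta\beta X(t)$. For (iii), note that row $n$ of $B$ is zero. Until time $\tau$, play $p^*/P$ and put the remaining probability on action $n$. Afterwards, play action $n$.
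\end{proof}

\subsection{A gadget for optimizers with many actions}

\begin{lemma}\label{lem:many}
Let $Z=66d+6$ and $\gamma_1=\gamma/(108d^2)$. There is a constant $\mu_0\in(0,1]$ with the following property. Let $k\le V$ and $\mu\le\mu_0$ be integer powers of four, with $k\ge1$. From an instance of Regular Gap-SAT one can construct a gadget of dimension $k\cdot56^{dV/k}$, size $O(V)$ and width at most $6d$, in time polynomial in the dimension and $V$, such that:
\begin{enumerate}
\item[(i)] If the formula is far, then $r(p)\le\frac12+(1-\gamma_1)\frac{\mu}{4Z}$ for all $p\ge0$.
\item[(ii)] If it is satisfiable, there is a random $p^*\ge0$ with $\|p^*\|_1=\sqrt{\mu k}$ such that, for all $\kappa\in[0,1]$,
\[
\E\, r(\kappa p^*)\ge\frac12+\Big(2\kappa-\kappa^2-\frac{\gamma_1}4\Big)\frac{\mu}{4Z}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\theta=\sqrt{\mu/k}$, a rational number that is at most $1$. Split the clauses into $k$ blocks of $L=dV/k$ clauses each.

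\paragraph{Step 1: a quadratic program.}
A \emph{label} of a block assigns to each of its $3L$ slots a truth value for the variable in that slot, and a sign in $\{\pm1\}$. The only requirement is that every clause of the block contains a slot whose literal is made true. Different slots of one variable may receive different values. Each block has $(7\cdot8)^L$ labels, and $p$ has one coordinate, which we call a mass, for every label of every block.

Let $w_i$ be the total mass of the labels of block $i$, and let $i(o)$ be the block containing slot $o$. For a variable $v$ and $\alpha\in\{0,1\}$, define
\[
M_{v,\alpha}=\sum_{o}\sum_{l}p_l,\qquad
u_{v,\alpha}=\sum_{o}\sum_{l}\mathrm{sign}_l(o)\,p_l .
\]
Here $o$ ranges over the slots of $v$, and $l$ over the labels of block $i(o)$ that give $o$ the value $\alpha$. We have $|u_{v,\alpha}|\le M_{v,\alpha}$ and $M_{v,0}+M_{v,1}=\sum_o w_{i(o)}$. A variable has $3d$ slots and a block has $3L$ slots, so Cauchy--Schwarz gives
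\[
\|u\|^2\le\sum_v(M_{v,0}+M_{v,1})^2-2\sum_vM_{v,0}M_{v,1}
\le9dL\|w\|^2-2\sum_vM_{v,0}M_{v,1}.
\]
Define
\[
F(p)=2\theta\sum_iw_i-(9d+1)\|w\|^2+\frac{\|u\|^2}{L}.
\]
Completing the square, we get
\begin{equation}\label{eq:F}
F(p)\le\mu-\|w-\theta\one\|^2-\frac2L\sum_vM_{v,0}M_{v,1}.
\end{equation}

We claim that if the formula is far, then
\begin{equation}\label{eq:Ffar}
F(p)\le(1-\gamma_1)\mu\qquad\text{for all }p\ge0.
\end{equation}
Let $\pi(v)$ be a value $\alpha$ that maximizes $M_{v,\alpha}$, and call block $i$ \emph{light} if $w_i<\theta/2$. The assignment $\pi$ violates at least $\gamma V$ clauses. If at least $\gamma V/2$ of them lie in light blocks, there are at least $\gamma V/(2L)=\gamma k/(2d)$ light blocks. Then $\|w-\theta\one\|^2\ge\gamma\mu/(8d)\ge\gamma_1\mu$.

Otherwise, at least $\gamma V/2$ violated clauses lie in blocks that are not light. Fix one such clause. Every label of its block disagrees with $\pi$ on one of the clause's three slots. So some variable $v$ of the clause has $M_{v,1-\pi(v)}\ge\theta/6$, and hence $M_{v,0}M_{v,1}\ge\theta^2/36$. A variable lies in at most $3d$ clauses, so at least $\gamma V/(6d)$ variables have this property. Consequently,
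\[
\frac2L\sum_vM_{v,0}M_{v,1}\ge\frac2L\cdot\frac{\gamma V}{6d}\cdot\frac{\theta^2}{36}=\gamma_1\mu .
\]
In both cases \eqref{eq:Ffar} follows from \eqref{eq:F}.

\paragraph{Step 2: linear forms with bounded coefficients.}
Let $H$ be the $(\log_4k)$-fold tensor power of the $4\times4$ matrix $\one\one^\top-2I$. Its entries are $\pm1$, and it satisfies $H^\top H=kI$ and $H\one=\sqrt k\,\one$.

Each variable shares a block with fewer than $9dL$ other variables. Greedily color the variables with $9dL$ colors so that variables sharing a block have different colors. Some colors may be unused. A color class has at most $k$ variables, and we give its members distinct indices $\iota(v)\in[k]$. For $j\in[k]$, each color $c$ and each $\alpha\in\{0,1\}$, define linear forms in $p$ by
\[
a=\theta\sum_iw_i,\qquad b_j=(Hw)_j,\qquad
g_{c,\alpha,j}=\sum_{v\text{ of color }c}H_{j,\iota(v)}\,u_{v,\alpha}.
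\]
The coefficients of $a$ and $b_j$ are at most $1$ in absolute value. A label involves at most one variable of each color, so the coefficients of $g_{c,\alpha,j}$ are at most $3d$ in absolute value.

Write $\avg$ for the average over the $k$ forms $b$, or over the $18dLk$ forms $g$. Orthogonality gives $\avg b^2=\|w\|^2$ and $\avg g^2=\|u\|^2/(18dL)$. Therefore
\[
F=2a-(9d+1)\avg b^2+18d\,\avg g^2 .
\]

\paragraph{Step 3: exponentials.}
We use three one-sided approximations:
\begin{align*}
\psi_1(z)&:=4e^z-e^{2z}-3\le2z&&(z\ge0),\\
\psi_2(z)&:=2\cosh z-2\ge z^2&&(z\in\R),\\
\psi_3(z)&:=16\cosh z-\cosh2z-15\le6z^2&&(z\in\R).
\end{align*}
The first holds because $\psi_1(0)=0$ and $\psi_1'(z)-2=-2(e^z-1)^2$. The other two follow from power series. In particular, $\psi_3(z)=6z^2+\sum_{j\ge3}(16-4^j)z^{2j}/(2j)!$. Now set
\begin{align*}
G&=4e^a+2(9d+1)+48d\,\avg\cosh g,\\
D&=e^{2a}+3+45d+2(9d+1)\avg\cosh b+3d\,\avg\cosh2g .
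\end{align*}
Then $G(0)=D(0)=Z$. Multiplying both functions by $36dLk=36d^2V$ leaves $r$ unchanged and gives every exponential an integer multiplicity. The result is a gadget of size $72Zd^2V$ and width at most $6d$. We continue with the unscaled functions. For all $p\ge0$ we have $G,D\ge Z$ and
\[
G-D=\psi_1(a)-(9d+1)\avg\psi_2(b)+3d\,\avg\psi_3(g)\le F .
\]
Since $r=\frac12+\frac{G-D}{2(G+D)}$, part (i) follows from \eqref{eq:Ffar}.

\paragraph{Step 4: satisfiable formulas.}
Let $\pi$ be a satisfying assignment, and choose independent uniform signs $\zeta_v$. In each block, take the label that gives every slot of each variable $v$ the value $\pi(v)$ and the sign $\zeta_v$. Let $p^*$ put mass $\theta$ on each of these $k$ labels. Then $\|p^*\|_1=\theta k=\sqrt{\mu k}$.

At $p^*$ we have $w=\theta\one$, $u_{v,\pi(v)}=3d\theta\zeta_v$ and $u_{v,1-\pi(v)}=0$. Hence $\|u\|^2=9d^2\theta^2V=9dL\mu$, and $F(\kappa p^*)=(2\kappa-\kappa^2)\mu$ for every choice of signs.

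At $\kappa p^*$ we have $a=\kappa\mu$ and $b_j=\kappa\sqrt\mu$. Each form $g$ is a sum of at most $k$ independent signs, each multiplied by $3d\kappa\theta$. Thus $\E e^{tg}\le\exp(9d^2\mu t^2/2)$ for all real $t$. For $\mu\le1$, this implies $\E g^8=O(\mu^4)$ and $\E e^{8|g|}=O(1)$. By Cauchy--Schwarz,
\begin{equation}\label{eq:moment}
\E\big[g^4e^{4|g|}\big]=O(\mu^2).
\end{equation}
On $[0,1]$ we have $|\psi_1(z)-2z|=O(z^2)$ and $|\psi_2(z)-z^2|=O(z^4)$. On $\R$ we have $|\psi_3(z)-6z^2|=O(z^4e^{2|z|})$. Together with \eqref{eq:moment}, these give
\[
\E(G-D)\ge(2\kappa-\kappa^2)\mu-O(\mu^2).
\]
Let $\Xi=G+D-2Z$. Since $G,D\ge Z$, we have $|G-D|\le\Xi$. Also $\Xi=O(\mu+\avg g^2e^{2|g|})$, so Jensen's inequality and \eqref{eq:moment} give $\E\,\Xi^2=O(\mu^2)$. Finally,
\[
\Big|r-\frac12-\frac{G-D}{4Z}\Big|=\frac{|G-D|\,\Xi}{4Z(2Z+\Xi)}\le\Xi^2 .
\]
It follows that $\E\,r(\kappa p^*)\ge\frac12+(2\kappa-\kappa^2)\frac\mu{4Z}-O(\mu^2)$, where the hidden constant depends only on $d$. A small enough $\mu_0$ gives (ii).
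\end{proof}

\subsection{A gadget for optimizers with few actions}

\begin{lemma}\label{lem:few}
Let $1\le k\le V$ be a power of four, and let $Q=2^{V/k}$. From an instance of Regular Gap-SAT one can construct, in time $\poly(V,Q)$, a gadget of dimension $8k$, size $O(VQ^3)$ and width at most $9Q^2$, such that:
\begin{enumerate}
\item[(i)] If the formula is far, then $D(p)/G(p)\ge1+\gamma/(512d)$ for all $p\ge0$.
\item[(ii)] If it is satisfiable, then $D(p^*)/G(p^*)\le1+\gamma/(1024d)$ for some $p^*\ge0$ with $\|p^*\|_1\le\Lambda Q^2\sqrt k$. Here $\Lambda$ is an integer constant.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H$ be the Hadamard matrix of order $4k$ constructed as above. Write $p=(p^+,p^-)$ and $\xi=H^\top(p^+-p^-)\in\R^{4k}$. Any prescribed $\xi$ is obtained by taking $p^\pm$ to be the positive and negative parts of $H\xi/(4k)$. For this choice,
\begin{equation}\label{eq:reach}
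\|p\|_1=\frac{\|H\xi\|_1}{4k}\le\frac{\|H\xi\|}{\sqrt{4k}}=\|\xi\|.
\end{equation}

Split the \emph{variables} into $k$ equal blocks, and identify the assignments to a block with the integers $0,\dots,Q-1$. Reserve three coordinates $\xi_{i,0},\xi_{i,1},\xi_{i,2}$ for block $i$. For a literal $\ell$ whose variable is in block $i$, and for a variable $v$, put
\[
M_\ell=\sum_{\alpha\text{ makes }\ell\text{ true}}\exp(\xi_{i,0}+\alpha\xi_{i,1}+\alpha^2\xi_{i,2}),
\qquad S_v=M_v+M_{\neg v}.
\]
Define
\[
G=2\sum_vS_v,\qquad
D=\sum_v(1+S_v^2)+\sum_{\text{clauses }\ell_1\vee\ell_2\vee\ell_3}M_{\neg\ell_1}M_{\neg\ell_2}M_{\neg\ell_3}.
\]
Expanding the products gives $O(VQ^3)$ exponentials. Each exponent is a sum of at most three forms, whose coefficients in $p$ are at most $3Q^2$ in absolute value. Moreover,
\[
D-G=\sum_v(1-S_v)^2+\sum_{\text{clauses}}M_{\neg\ell_1}M_{\neg\ell_2}M_{\neg\ell_3}.
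\]

Suppose that the formula is far. Call $v$ \emph{light} if $S_v<1/2$. If at least $\gamma V/(6d)$ variables are light, then $D-G\ge\gamma V/(24d)$. Otherwise, light variables occur in at most $\gamma V/2$ clauses. For each variable, make true the literal with the larger $M_\ell$. This assignment violates at least $\gamma V/2$ clauses that have no light variable, and each of them contributes at least $4^{-3}$ to $D-G$. In both cases $D-G\ge\gamma V/(128d)$, which proves (i) when $G\le4V$. When $G>4V$, the mean $\bar S=G/(2V)$ of the $S_v$ exceeds $2$. By convexity, $D-G\ge V(\bar S-1)^2\ge V\bar S/2=G/4$, so (i) holds again.

Now suppose that $(\alpha_1,\dots,\alpha_k)$ is a satisfying assignment. Choose $\xi$ so that
\[
\xi_{i,0}+\alpha\xi_{i,1}+\alpha^2\xi_{i,2}=-\Lambda(\alpha-\alpha_i)^2
\]
as polynomials in $\alpha$, and set the unreserved coordinates to zero. The three coordinates of block $i$ have norm at most $\Lambda(\alpha_i+1)^2\le\Lambda Q^2$. So \eqref{eq:reach} gives a vector $p^*$ of the required norm.

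In block $i$, the exponential for $\alpha_i$ equals $1$, and the others sum to at most $\nu=2/(e^\Lambda-1)$. Take $\Lambda$ so large that $\nu\le1$. Then $1\le S_v\le1+\nu$, so $G\ge2V$. In the product for each clause, one factor is at most $\nu$ and the other two are at most $2$. Therefore $D-G\le V\nu^2+4dV\nu$ and $D/G\le1+3d\nu$. A large enough constant $\Lambda$ gives (ii).
\end{proof}

\subsection{Completing the reductions}

It remains to choose the number of blocks so that the gadget fits the prescribed parameters.

\begin{lemma}\label{lem:fit}
For every rational $c'\in(0,1/16]$ there is an integer $C'$ with the following property. Let $V$ be a power of four, and consider the tuple with index $s=C'V$ in a parameter family. Put $n_-=\min\{n,K\}$ and $n_+=\max\{n,K\}$, and suppose that $n_-\ge1/c'$. Let $k$ be the largest power of four that is at most $\min\{V,c'n_-\}$. Then
\[
k\le c'n_-,\qquad k\,2^{8dV/k}\le2c'n_+,\qquad V\le n+K\le2s\cdot2^{2s/n_-}.
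\]
\end{lemma}

\begin{proof}
Let $h=\log_2(1+n_+/n_-)\ge1$. The standard bounds on binomial coefficients give $2^{hn_-}\le N\le(e2^h)^{n_-}\le2^{3hn_-}$. Hence $hn_-\le2s$ and $s\le3hn_-$. Also $N\le2^{n+K}$, so $V\le s\le n+K\le2n_+$. Since $n+K=n_-2^h$, the last assertion follows. The first holds by the definition of $k$.

For the second, take $C'\ge\max\{2^{8d},96d\}/c'$. If $k=V$, then $k2^{8d}=2^{8d}s/C'\le2c'n_+$. Otherwise $k>c'n_-/4$, and so $8dV/k\le32ds/(C'c'n_-)\le h$. Then $k2^{8dV/k}\le c'n_-2^h\le2c'n_+$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Given a formula, choose $s$, the parameters and $k$ by Lemma~\ref{lem:fit}, for a constant $c'$ specified below. Here $n_-=K\ge\min\{T_0,1/\epsilon_0\}$, which we can make as large a constant as we wish.

Let $\mu$ be the power of four with $4\epsilon\le\gamma_1\mu/(8Z)<16\epsilon$. If $\epsilon_0$ is small enough, then $\mu\le\mu_0$. The gadget of Lemma~\ref{lem:many} has dimension at most $k2^{8dV/k}\le2c'n<n$. Apply Lemma~\ref{lem:game} to it with $P=\sqrt{\mu k}$ and $\delta=\gamma_1/4$, and let $A=\one\chi^\top$. For a constant $C_1$ that does not depend on $c'$,
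\[
(\eta T|B|_{\max})^2\le(48d/\gamma_1)^2\mu k\le C_1\epsilon k\le C_1c'\epsilon K .
\]
Choose $c'\le1/(2C_1)$. Since $K\le2(\eta T)^2/\epsilon$, we get $|B|_{\max}\le1$. In the pure model $K\le T$, so the loss in Lemma~\ref{lem:pure} is at most $\epsilon T$.

Put $R_0=T\big(\frac12+(1-\gamma_1)\frac\mu{4Z}\big)$. If the formula is far, then every strategy has reward at most $R_0$, by Lemmas~\ref{lem:game}(ii) and~\ref{lem:many}(i). If it is satisfiable, use the strategy of Lemma~\ref{lem:game}(iii) with the random vector $p^*$ of Lemma~\ref{lem:many}(ii). We have $2\kappa-\kappa^2\ge0$ throughout, and $\kappa=1$ for at least a $1-\gamma_1/4$ fraction of the time. The expected reward is therefore at least
\[
T\Big(\frac12+\Big(1-\frac{\gamma_1}2\Big)\frac\mu{4Z}\Big)=R_0+\frac{\gamma_1\mu}{8Z}T\ge R_0+4\epsilon T .
\]
After Lemma~\ref{lem:pure}, if it is needed, we have $R^*\ge R_0+3\epsilon T$ in the model at hand. Any solution to Planning then has reward at least $R_0+2\epsilon T$.

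We can thus decide the formula by running a Planning algorithm and estimating the reward of its output to within $\epsilon T/2$. By \eqref{eq:frozen}, the estimate takes time polynomial in $K$ and the lengths of the input and output. Suppose that the algorithm runs in time $O(N^c)$. By $N\le4^s$ and the last bound in Lemma~\ref{lem:fit}, the whole procedure takes time
\begin{equation}\label{eq:time}
\poly(s)\cdot(n+K+N^c)^{O(1)}\le\poly(s)\cdot2^{O(s/n_-+cs)}.
\end{equation}
The constants in the exponents do not depend on the family, on $c$, on $\epsilon_0$ or on $T_0$. Since $s=C'V$, this is $O(2^{c_0V})$ when $c$ and $\epsilon_0$ are small enough and $T_0$ is large enough. That contradicts Lemma~\ref{lem:sat}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Constants may now depend on $\epsilon$ and $\rho$. Let $\delta=\min\{1-\rho,(\rho-\epsilon)/10\}$. Choose $s$, the parameters and $k$ by Lemma~\ref{lem:fit}, for a constant $c'$ specified below. We select a gadget, with width bound $W$, as follows.
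\begin{itemize}
\item If $K\le n$, use Lemma~\ref{lem:many}, with $\mu$ the largest power of four that is at most $\mu_0$, and let $P=\sqrt{\mu k}$. The dimension is at most $2c'n<n$, and $(WP)^2=O(k)=O(c'K)$.
\item If $K>n$, use Lemma~\ref{lem:few}, and let $P=\Lambda Q^2\sqrt k$. The dimension is $8k\le8c'n<n$, and $(WP)^2=O(kQ^8)=O(c'K)$.
\end{itemize}
In either case there are constants $0<\omega_0<\omega_1$ with the following property. For a far formula, $G/D\le\omega_0$ at all $p\ge0$. For a satisfiable formula, $G/D\ge\omega_1$ at some $p^*\ge0$ with $\|p^*\|_1\le P$. In the first case, this follows by taking $\kappa=1$ and the best outcome of $p^*$, since $G/D=r/(1-r)$ increases with $r$.

We next amplify the gap. Choose constant positive integers $J,m_G,m_D$ such that
\[
\frac{m_G}{m_D}\,\omega_0^J\le\delta,\qquad\frac{m_G}{m_D}\,\omega_1^J\ge\frac1\delta .
\]
Replace $(G,D)$ by $(m_GG^J,m_DD^J)$ and expand the powers. The new gadget has the same dimension and width at most $JW$. Its size is $(n+K)^{O(1)}$, because $V\le n+K$ and, in the second case, $Q\le K$. It has $r\le\delta$ everywhere if the formula is far, and $r(p^*)\ge1-\delta$ if the formula is satisfiable.

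Apply Lemma~\ref{lem:game} with these $P$ and $\delta$. We get $(\eta T|B|_{\max})^2\le C_2c'K$, where $C_2$ does not depend on $c'$. Choose $c'\le\epsilon\delta^2/(2C_2)$. Since $K\le2(\eta T)^2/\epsilon$, we have $|B|_{\max}\le\delta$. In the pure model $K\le T$, so the loss in Lemma~\ref{lem:pure} is at most $\delta T$. Set
\[
A=\rho\one\chi^\top-B .
\]
The entries of $A$ lie in $[-1,1]$, and the optimizer's utility at time $t$ is within $\delta$ of $\rho\chi^\top y(t)$.

If the formula is far, every strategy has reward at most $2\delta T$. If it is satisfiable, Lemmas~\ref{lem:game}(iii) and~\ref{lem:pure} give
\[
R^*\ge\rho(1-\delta)^2T-2\delta T\ge(\rho-4\delta)T .
\]
Any solution to Planning then has reward at least $(\rho-\epsilon-4\delta)T\ge6\delta T$. We distinguish the two cases by estimating this reward to within $\delta T$, using \eqref{eq:frozen} with $\delta$ in place of $\epsilon$. The total time is again bounded by \eqref{eq:time}. This contradicts Lemma~\ref{lem:sat} for small enough $c$ and large enough $T_0$.
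\end{proof}

\paragraph{Input length and weaker assumptions.}
The games constructed above have encoding length $\poly(s)\cdot2^{O(s/n_-)}$. Hence, on families with $\min\{n,K\}\to\infty$, the same proofs exclude time $N^c$ multiplied by any polynomial in the input length. On families with $n+K\le\poly(s)$, the reductions run in polynomial time. For those families, the second part of Lemma~\ref{lem:sat} shows that both theorems hold under ETH, with $N^c$ replaced by $N^{1/(\log s)^{C_0+1}}$. For example, under ETH, pure planning with $n=T$, $\eta=1/\lfloor\sqrt T\rfloor$ and fixed $\epsilon$ requires time $2^{T/(\log T)^{O(1)}}$.

\section{Conclusion and future directions}

We have shown that planning against exponential weights to accuracy $\epsilon T$ reduces to a search over the action counts of a game with $O(K)$ rounds. Under Gap-ETH, and above constant thresholds on the parameters, this search has the optimal exponent when $K\le n$ and $\epsilon$ is small, and also whenever $\epsilon$ is fixed. In the second case, a rank-one perturbation of a zero-sum game already forces the full cost, provided that its size exceeds the desired accuracy.

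Several questions remain. When $K>n$ and $\epsilon\to0$, the smoothness of the learner may allow a higher-order method to beat Theorem~\ref{thm:alg}. We also do not know whether ETH alone gives the exact exponent. Finally, the quantity $(\eta T)^2/\epsilon$ comes from bounds on the derivatives of the softmax map that do not depend on its dimension. It would be interesting to identify the effective horizon of Follow-the-Regularized-Leader with other regularizers, and to learn which of them is the most expensive to plan against at a given level of regret.

\end{document}
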